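\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\PL}{\Phi_{\rm L}}
\newcommand{\mat}[4]{\left(\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right)}

\begin{document}
\title[Lower tail of the restricted maximum]{Sharp lower tail of the restricted maximum of non-intersecting Brownian bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\cM_N(p)$ be the largest height reached during $[0,p]$ by $N$ non-intersecting Brownian bridges. It is described by a Laguerre ensemble at $p=1$ (Nguyen and Remenik) and by another one as $p\to0$ (Yalanda and Zalduendo). We determine how far in $p$ these two laws govern its lower large deviations. For fixed $\rho\in(0,1)$, the first gives the correct exponential rate of $\PP(\cM_N(p)\le\rho\sqrt N)$ if and only if $2p-1\ge\sqrt{(1-\rho^2)/(1+\rho^2)}$. The second, after typical values are matched, gives a rate which is too small by an amount of order $p$, for every $p\in(0,\frac12]$. Both facts follow from explicit upper and lower bounds in an intermediate phase. On compact subsets of that phase, and in a region reaching the Tracy--Widom scale at $p=\frac12$, the bounds agree up to a factor independent of $N$. As a consequence, the Airy$_{2\to1}$ distribution function at the origin, evaluated at $-s$, is of exact order $s^{-1/8}\exp(-\frac2{15}s^3-\frac2{3\sqrt5}s^{3/2})$ as $s\to\infty$.
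\end{abstract}
\maketitle

\section{Introduction and main results}

\subsection{Model and motivation}

Let $B_1<\dots<B_N$ be standard Brownian bridges from $0$ to $0$ on $[0,1]$, conditioned not to meet in $(0,1)$, and let
\[\cM_N(p)=\max_{0\le t\le p}B_N(t).\]
Near its highest point the top path is approximated by the Airy$_2$ process minus a parabola:
\begin{equation}\label{eq:airy}
2N^{1/6}\big(B_N(\tfrac12(1+N^{-1/3}v))-\sqrt N\big)\longrightarrow\mathcal A_2(v)-v^2
\end{equation}
in law, uniformly on compact sets \cite{CH}.

For finite $N$, classical random matrix laws appear at both ends of the range of $p$. Nguyen and Remenik \cite{NR} proved that $4\cM_N(1)^2$ has the law of the top eigenvalue of $XX^{\sf T}$, where $X$ is an $N\times(N+1)$ real standard Gaussian matrix. This is a Laguerre Orthogonal Ensemble (LOE), and in particular
\begin{equation}\label{eq:goe}
\PP\big(2N^{1/6}(\cM_N(1)-\sqrt N)\le s\big)\longrightarrow F_{\rm GOE}(4^{1/3}s).
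\end{equation}
Yalanda and Zalduendo \cite{YZ} proved that $\cM_N(p)/\sqrt p$ has a limit in law $\hat\cM_N(0)$ as $p\to0$, and that $\hat\cM_N(0)^2/2$ is the top particle of a Laguerre Unitary Ensemble of size $\lfloor(N+1)/2\rfloor$ with parameter $\frac12(-1)^N$. Equivalently, $\hat\cM_N(0)$ is the norm of an antisymmetric Gaussian matrix. A closely related identity appears in \cite{BFPSW}.

These identities are exact, so we ask how far they can be improved by enlarging the range of $p$ in which they hold approximately. Upper deviations are produced by the top path alone, whereas lower deviations involve all the paths, and it is the latter that we use as a test. Put
\[\PL(\rho)=-\log\rho+\rho^2-\tfrac14\rho^4-\tfrac34 .\]
The lower deviation rate of Laguerre ensembles is computed in \cite{VMB} (see \cite{HP} for the underlying large deviation principle). Together with the two identities it gives, for $\rho,u\in(0,1)$,
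\begin{equation}\label{eq:ends}
\frac{\log\PP(\cM_N(1)\le\rho\sqrt N)}{N^2}\to-\PL(\rho),\qquad
\frac{\log\PP(\hat\cM_N(0)\le2u\sqrt N)}{N^2}\to-\tfrac12\PL(u).
\end{equation}
We find what replaces \eqref{eq:ends} when $0<p<1$.

\subsection{Main result}

For $\rho\in(0,1)$ let
\[p_-(\rho)=\tfrac12\Big(1-\sqrt{1-\rho^2}\Big),\qquad p_+(\rho)=\tfrac12\Big(1+\sqrt{\tfrac{1-\rho^2}{1+\rho^2}}\Big).\]
Write $\alpha=\frac12\log\frac p{1-p}$. The equation
\begin{equation}\label{eq:beta}
\rho^{-2}=\tfrac12\big(\cosh2\beta+\cosh(\alpha+\beta)\big)
\end{equation}
has a solution $\beta>|\alpha|$ exactly when $p_-(\rho)<p<p_+(\rho)$, and the solution is unique. We call this range the \emph{intermediate phase}. There we set
\[x=\tfrac12(\beta-\alpha),\qquad y=\alpha+\beta,\]
so that $x,y>0$ and $\rho^{-2}=\cosh x\cosh(x+y)$. Define
\begin{gather*}
\Delta=\log\cosh x-\rho^2\sinh^2x\cosh y+\tfrac14\rho^4\sinh^2x\,(1+\cosh^2x\cosh2y),\\
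\Phi=\PL(\rho)-\Delta,\qquad \Psi=\tfrac12\big(y-\rho^2\cosh^2x\sinh y\big).
\end{gather*}
The notation $f\asymp g$ means that $f/g$ lies between two positive constants.

\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1)$. For all $N\ge1$ and all $(p,\rho)$ in the intermediate phase such that
\begin{equation}\label{eq:domain}
|\alpha|\le(1-\delta)\beta,\qquad\beta\le1/\delta,
\end{equation}
we have, with constants depending only on $\delta$,
\[\PP\big(\cM_N(p)\le\rho\sqrt N\big)\asymp(1+N\beta^3)^{-1/12}\,e^{-N^2\Phi-N\Psi}.\]
\end{theorem}

Every compact subset of the intermediate phase satisfies \eqref{eq:domain} for some $\delta$. The condition also allows $\beta\to0$, and thus includes the window $\beta\asymp N^{-1/3}$ of \eqref{eq:airy}. The question raised above has the following answer.

\begin{corollary}\label{cor:ldp}
For $p\in(0,1]$ and $\rho\in(0,1)$,
\[\mathcal I(p,\rho):=-\lim_{N\to\infty}\frac{\log\PP(\cM_N(p)\le\rho\sqrt N)}{N^2}
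=\begin{cases}0&\text{if }p\le p_-(\rho),\\ \Phi&\text{if }p_-(\rho)<p<p_+(\rho),\\ \PL(\rho)&\text{if }p\ge p_+(\rho).\end{cases}\]
\begin{enumerate}
\item $\mathcal I(p,\rho)$ equals the LOE rate $\PL(\rho)$ if and only if $p\ge p_+(\rho)$. For fixed $\rho$, as $p\uparrow p_+(\rho)$, we have $\PL(\rho)-\mathcal I(p,\rho)\asymp(p_+(\rho)-p)^4$.
\item For fixed $u\in(0,1)$, uniformly in $p\in(0,\frac12]$,
\[\mathcal I\big(p,2u\sqrt{p(1-p)}\big)-\tfrac12\PL(u)\asymp p.\]
\end{enumerate}
\end{corollary}

So the LOE rate persists on an interval of values of $p$, which ends at a fourth order transition. The antisymmetric rate does not persist at all. For $p\le\frac12$ the typical value of $\cM_N(p)$ is $2\sqrt{Np(1-p)}$. By (2), the law found in \cite{YZ} overestimates the probability of staying below a fraction $u$ of the typical value by a factor of at least $e^{c(u)pN^2}$, for each fixed $p\in(0,\frac12]$ and large $N$.

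\subsection{Lower tail of the crossover distribution}

Let $G_\tau$ be the distribution function of $\sup_{v\le\tau}(\mathcal A_2(v)-v^2)$. Quastel and Remenik \cite[Theorem 1]{QR} showed that
\[F^{(\tau)}_{2\to1}(s)=G_\tau(s-\min\{0,\tau\}^2)\]
is the marginal at $\tau$ of the Airy$_{2\to1}$ process \cite{BFS}, which describes KPZ growth from half-flat initial data.

\begin{corollary}\label{cor:airy}
Let $\kappa=\frac15(\sqrt{5s-\tau^2}-3\tau)$. Uniformly for $s\ge1$ and $\tau/\sqrt s$ in a compact subset of $(-1,1/\sqrt2)$,
\[G_\tau(-s)\asymp s^{-1/8}\exp\Big(-\tfrac16s^3+\kappa^4\big(\tfrac{25}6\kappa^2+7\tau\kappa+3\tau^2\big)-\tfrac23(\kappa+\tau)^2(5\kappa+2\tau)\Big).\]
In particular, as $s\to\infty$, $\log F_{2\to1}^{(\tau)}(-s)\sim-\frac2{15}s^3$ for every fixed $\tau$, and
\[F^{(0)}_{2\to1}(-s)\asymp s^{-1/8}\exp\Big(-\tfrac2{15}s^3-\tfrac2{3\sqrt5}s^{3/2}\Big).\]
\end{corollary}

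As $\tau\to-\infty$ and $\tau\to\infty$, $F^{(\tau)}_{2\to1}(s)$ tends to $F_{\rm GUE}(s)$ and $F_{\rm GOE}(4^{1/3}s)$. The cubic constants of these limits are $\frac1{12}$ and $\frac16$, so no member of the family has the tail of either one.

We close with some comments on earlier work. The two Tracy--Widom tails are known including their multiplicative constants \cite{DIK,BBD}. A bound on the right tail of $F_{2\to1}^{(\tau)}$ is given in \cite{QR}. Quastel and Rodriguez \cite{QRo} recently used the KP equation to obtain the leading cubic term of the lower tail of the KPZ fixed point for parabolic and asymptotically quadratic initial data. For finite $N$, large deviations of the unrestricted maximum of non-intersecting excursions were studied in \cite{FMS}. Fredholm determinant formulas for restricted maxima appear in \cite{YZ} and, with general drifts, in \cite{Rah}. We know of no earlier computation of $\mathcal I(p,\rho)$ in the intermediate phase.

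Our proof starts from a different formula, a Hankel determinant in which the integration variable is time. We analyse it by the Deift--Zhou steepest descent method, in the form developed in \cite{DKMVZ,KMVV}. We do not identify the multiplicative constant in Theorem \ref{thm:main}, and outside \eqref{eq:domain} we claim only Corollary \ref{cor:ldp}.

\section{Hankel determinant formula for the restricted maximum}

Let $a=e^\alpha$, so that $a^2=p/(1-p)$. Let $\mathcal C$ be the contour which starts at $a^2$, goes once counterclockwise around the circle $|t|=a^2$, and then follows the real axis to $+\infty$. Along it $\arg t$ increases from $0$ to $2\pi$ and then stays equal to $2\pi$. For $r>0$ define
\[w(t)=t^{-N-1/2}e^{-r^2(t+1/t)/2},\qquad H=\Big(\int_{\mathcal C}t^{j+k}w(t)\,dt\Big)_{j,k=0}^{N-1}.\]

\begin{prop}\label{prop:hankel}
For $N\ge1$, $p\in(0,1)$ and $r>0$,
\[\PP(\cM_N(p)\le r)=\frac{(-1)^{N(N-1)/2}\,r^{N^2}e^{-Nr^2}}{(2\pi)^{N/2}\prod_{j<N}j!}\,\det H.\]
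\end{prop}

\begin{proof}
For $\xi,\eta>0$, let $f(\xi,\eta)$ be the probability that one Brownian bridge from $\xi$ to $\eta$ on $[0,1]$ is positive on $[0,p]$. By the usual time change, this is the probability that a Brownian motion with drift $\eta$, started at $\xi$, is positive on $[0,a^2]$. Its hitting time of $0$ has density $\xi(2\pi t^3)^{-1/2}e^{-(\xi+\eta t)^2/2t}$, of total mass $e^{-2\xi\eta}$. Hence
\[e^{\xi\eta}f(\xi,\eta)=2\sinh(\xi\eta)+\frac\xi{\sqrt{2\pi}}\int_{a^2}^\infty t^{-3/2}e^{-\xi^2/2t-\eta^2t/2}\,dt.\]
Let $\mathcal H$ be the Hankel contour which runs from $+\infty$ to $a^2$ with $\arg t=0$ and then follows $\mathcal C$. For integers $k\ge0$,
\[\int_{\mathcal H}t^{-k-3/2}e^{-\eta^2t/2}\,dt=-2\Gamma(-k-\tfrac12)\Big(\frac{\eta^2}2\Big)^{k+1/2}=2\sqrt{2\pi}\,\frac{(-2)^kk!}{(2k+1)!}\,\eta^{2k+1}.\]
Expanding $e^{-\xi^2/2t}$, we see that $2\sinh(\xi\eta)$ equals $\xi/\sqrt{2\pi}$ times the integral over $\mathcal H$ of the integrand in the first display. The two integrals over $[a^2,\infty)$ with $\arg t=0$ cancel, and so
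\[e^{\xi\eta}f(\xi,\eta)=\frac\xi{\sqrt{2\pi}}\,q\Big(\frac{\xi^2}2,\frac{\eta^2}2\Big),\qquad q(u,v)=\int_{\mathcal C}t^{-3/2}e^{-u/t-vt}\,dt.\]

Now take $N$ bridges from $0<\xi_1<\dots<\xi_N$ to $0<\eta_1<\dots<\eta_N$, conditioned not to meet. By the Karlin--McGregor formula \cite{KM}, all are positive on $[0,p]$ with probability
\[\frac{\det[e^{\xi_i\eta_j}f(\xi_i,\eta_j)]}{\det[e^{\xi_i\eta_j}]}.\]
Divide both determinants by $\prod_{i<j}(\xi_j-\xi_i)(\eta_j-\eta_i)$ and let all the endpoints tend to $r$. The denominator tends to $e^{Nr^2}/\prod_{j<N}j!$. Since $\frac12(\xi_j^2-\xi_i^2)/(\xi_j-\xi_i)\to r$, the numerator tends to
\[\frac{r^{N^2}}{(2\pi)^{N/2}\prod_{j<N}j!^2}\,\det\big[\partial_u^j\partial_v^kq(\tfrac{r^2}2,\tfrac{r^2}2)\big]_{j,k=0}^{N-1}.\]
The derivatives insert $(-1)^{j+k}t^{k-j}$ in the integral. Reversing the order of the rows, the last determinant becomes $(-1)^{N(N-1)/2}\det H$.

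In the same limit the conditioned bridges converge in law to the paths $r-B_i$. This proves the formula at continuity points of the distribution function. Its right hand side is continuous in $r$, so it holds for every $r>0$.
\end{proof}

From now on $r=\rho\sqrt N$ and $F_N=\PP(\cM_N(p)\le r)$. By \cite{NR}, $F_N\ge\PP(\cM_N(1)\le r)>0$, so $H$ is invertible. Therefore the Riemann--Hilbert problem of \cite{FIK} has a unique solution $Y$. This is a $2\times2$ matrix function with determinant one, analytic off $\mathcal C$, at most logarithmically singular at $a^2$, and such that
\[Y_+=Y_-\mat1w01\ \text{ on }\mathcal C,\qquad Y(t)=(I+O(t^{-1}))\,t^{N\sigma_3}\ \text{ as }t\to\infty.\]
Here $\sigma_3=\operatorname{diag}(1,-1)$, and $+$ refers to the left side of a contour. The first column of $Y$ consists of polynomials.

\begin{corollary}\label{cor:diff}
Let $W=(Y^{-1}Y')_{11}$ and write $W(t)=N/t+W_\infty/t^2+\cdots$ at infinity. Then, with $F_N$ regarded as a function of $(\rho^2,\alpha)$,
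\begin{align*}
\partial_{\rho^2}\log F_N&=\frac{N^2}{2\rho^2}-N^2+\frac N2\big(W(0)-W_\infty\big),\\
\partial_\alpha\log F_N&=-N-N\rho^2\big(W(0)+W_\infty\big).
\end{align*}
\end{corollary}

\begin{proof}
Let $K(t)=\sum_{j,k}(H^{-1})_{jk}t^{j+k}$. The Christoffel--Darboux formula says that $2\pi iK=(Y^{-1}Y')_{21}$. Thus $W_+-W_-=-2\pi iKw$ on $\mathcal C$, and $W(z)=\int_{\mathcal C}K(t)w(t)(z-t)^{-1}dt$. In particular
\[W_\infty=\int_{\mathcal C}tKw\,dt,\qquad W(0)=-\int_{\mathcal C}t^{-1}Kw\,dt.\]
By Jacobi's formula, $\partial_{r^2}\log\det H=-\frac12\int_{\mathcal C}(t+t^{-1})Kw\,dt$, which gives the first identity.

For the second, substitute $t=e^{2\alpha}t'$ in $H$. This makes the contour independent of $\alpha$ and extracts a factor $e^{-N\alpha}$ from the determinant. Jacobi's formula then gives $\partial_\alpha\log\det H=-N-r^2\int_{\mathcal C}(t-t^{-1})Kw\,dt$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

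Throughout this section all estimates assume \eqref{eq:domain}, and all constants depend only on $\delta$. Set
\[n=N\beta^3,\qquad Z=\log F_N+N^2\Phi+N\Psi .\]
We first record the derivatives of $\Phi$ and $\Psi$. If $\rho,\alpha,\beta$ are treated as independent variables, differentiation gives
\[\partial_\beta\Delta=\tfrac12\omega_+^2\tanh x,\quad\partial_\alpha\Delta=-\tfrac12\omega_-^2\tanh x,\quad\partial_\beta\Psi=\tfrac12\omega_+,\quad\partial_\alpha\Psi=\tfrac12\omega_-,\]
where $\omega_\pm=1-\rho^2\cosh x\cosh(y\pm x)$. Under \eqref{eq:beta} we have $\omega_+=0$ and $\omega_-=2\rho^2\sinh x\cosh x\sinh y$. The dependence through $\beta$ therefore contributes nothing. As functions of $(\rho^2,\alpha)$ on the whole intermediate phase,
\begin{equation}\label{eq:der}
\begin{aligned}
\partial_{\rho^2}\Delta&=-\tfrac12\rho^2\sinh^3x\,(\sinh x+\cosh x\sinh2y),&\partial_{\rho^2}\Psi&=-\tfrac12\cosh^2x\sinh y,\\
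\partial_\alpha\Delta&=-2\rho^4\sinh^3x\cosh x\sinh^2y,&\partial_\alpha\Psi&=\rho^2\sinh x\cosh x\sinh y .
\end{aligned}
\end{equation}
Also $\partial_{\rho^2}\PL=-(1-\rho^2)^2/(2\rho^2)$. The main step is the following estimate.

\begin{prop}\label{prop:Z}
There is $n_0\ge1$ such that, for $n\ge n_0$:
\begin{enumerate}
\item $\partial_{\rho^2}Z=O(\beta^{-2})$ and $\partial_\alpha Z=O(\beta^{-1})$.
\item If $\alpha=0$, then $\partial_{\rho^2}Z=\frac1{10\beta^2}\big(1+O(\beta)+O(n^{-1})\big)$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We must show that $Z=-\frac1{12}\log(1+n)+O(1)$. We use $(\alpha,\beta)$ as coordinates. By \eqref{eq:beta}, $\rho\asymp1$, $1-\rho^2=O(\beta^2)$, and the partial derivatives of $\rho^2$ are $O(\beta)$.

Suppose first that $n\le n_0$. Integrating \eqref{eq:der} along the segment from $(0,0)$ gives $\Phi=O(\beta^6)$ and $\Psi=O(\beta^3)$, so $N^2\Phi+N\Psi=O(1)$. Moreover $\rho\ge\max\{c,1-CN^{-2/3}\}$. Hence $F_N\ge\PP(\cM_N(1)\le\rho\sqrt N)$ is bounded below, by \eqref{eq:goe} for large $N$ and by positivity for the finitely many other $N$. Thus $Z=O(1)$.

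Suppose now that $n>n_0$. By (1), the derivative of $Z$ in $\alpha$ at fixed $\beta$ is $O(1/\beta)$, so $Z(\alpha,\beta)=Z(0,\beta)+O(1)$. On the line $\alpha=0$ we have $d\rho^2/d\beta=-\frac52\beta(1+O(\beta))$, and (2) gives
\[\frac d{d\beta}Z(0,\beta)=-\frac1{4\beta}+O(1)+O\Big(\frac1{N\beta^4}\Big).\]
Integrate from $(n_0/N)^{1/3}$, where $Z=O(1)$ by the first case. This yields $Z(0,\beta)=-\frac1{12}\log n+O(1)$.
\end{proof}

To prove the proposition we need some scalar functions. Let $b=e^\beta$, so that \eqref{eq:beta} reads
\[\rho^2=\frac{4ab^2}{(a+b)(1+ab^3)}.\]
We call $[a^2,b^2]$ the \emph{band}. With principal branches, define
\begin{gather*}
m(t)=\Big(\frac{t-b^2}{t-a^2}\Big)^{1/2},\qquad D=\Big(\frac{b-am}{1+m}\Big)^{1/2},\qquad
Q(t)=t^2-\frac{(a+b)(1+a^2b^2)}{2ab^2}\,t+\frac ab,\\
g(t)=\frac{\rho^2}4\int_{b^2}^t\frac{Q(u)m(u)}{u^2}\,du,\qquad h(t)=g(t)-\frac{\rho^2}4\Big(t-\frac1t\Big)+\frac12\log t,\\
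\chi(t)=t^{-1/2}D(t)^2e^{-2Ng(t)} .
\end{gather*}
The path of integration avoids $(-\infty,b^2)$. The next two lemmas, proved at the end of the section, list the properties we need.

\begin{lem}\label{lem:alg}
\leavevmode
\begin{enumerate}
\item $h$ extends analytically to the complement of the band in the Riemann sphere. On the band $g_++g_-=0$, and $g(a^2)=0$. With $h_\infty=\lim_{t\to\infty}t^2h'(t)$,
\[h'(0)+h_\infty=2\,\partial_{\rho^2}\Delta,\qquad h'(0)-h_\infty=-\rho^{-2}\,\partial_\alpha\Delta.\]
\item $D$ is analytic and nonzero off $[0,b^2]$, including at infinity, and $D_+D_-=\sqrt t$ on the band. If $t^{1/2}$ is taken with $0<\arg t<2\pi$, then $D/t^{1/2}$ is analytic and nonzero in $|t|<a^2$. Moreover
\[\lim_{t\to\infty}t^2\frac{D'(t)}{D(t)}=-\frac{(a+b)^2}8,\qquad\big(\log(D/t^{1/2})\big)'(0)=\frac{(a+b)^2}{8a^2b^2}.\]
\end{enumerate}
\end{lem}

Let $U_a$ and $U_b$ be the discs of radius $\varepsilon\beta$ centred at $a^2$ and $b^2$, where $\varepsilon=\varepsilon(\delta)$ is small. Let $\ell(t)=1+|t-1|/\beta$.

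\begin{lem}\label{lem:est}
\leavevmode
\begin{enumerate}
\item The roots of $Q$ satisfy $0<t_1<a^2<t_2<b^2$ and $t_1\asymp1$. Each of $a^2-t_1$, $t_2-a^2$ and $b^2-t_2$ is $\asymp\beta$.
\item In $U_a$ we have $g=\beta^{5/2}(a^2-t)^{1/2}g_a(t)$, and in $U_b$ we have $g=\beta^{3/2}(t-b^2)^{3/2}g_b(t)$. The functions $g_a,g_b$ are analytic, real on the real line, positive and $\asymp1$ at the centres, and have derivatives $O(1/\beta)$, with constants independent of $\varepsilon$.
\item Let $n\ge1$. Outside $U_a\cup U_b$, we have $|\chi|\le Ce^{-cn\ell(t)}$ on $[t_1,a^2]$, on $[b^2,\infty)$ and on $|t|=t_1$, while $|\chi|^{-1}\le Ce^{-cn\ell(t)}$ on $|t|=b^2$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Proposition \ref{prop:Z}]
\emph{Step 1: deformation of the contour.} Let $\mathbf y$ be the first column of $Y$. Let $\mathbf c_0$ and $\mathbf c_\infty$ be its second column inside and outside the circle $|t|=a^2$. Take $w$ with $0<\arg t<2\pi$. The jump relation
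\[\mathbf c_0=\mathbf c_\infty+w\mathbf y\]
continues both $\mathbf c_0$ and $\mathbf c_\infty$ to $\mathbb C\setminus[0,\infty)$. On $(a^2,\infty)$ we have $w_-=-w_+$ and $\mathbf c_{\infty,+}=\mathbf c_{\infty,-}+w_-\mathbf y$, and therefore $\mathbf c_{0,\pm}=\mathbf c_{\infty,\mp}$.

Let $E=t^{-N}e^{-r^2/2t}e^{Nh}/D$. By the definitions and Lemma \ref{lem:alg}:
\begin{itemize}
\item $w/E^2=\pm\chi$ for $\pm\operatorname{Im}t>0$;
\item $E_+E_-=w_+$ on the band;
\item $E/w=e^{r^2t/2+Nh}\,t^{1/2}/D$ is analytic and nonzero in $|t|<a^2$.
\end{itemize}
Define a matrix by its columns,
\[X=\begin{cases}(E\mathbf y,\ -\mathbf c_\infty/E)&\text{if }|t|>b^2,\\ (E\mathbf c_0/w,\ -\mathbf c_\infty/E)&\text{if }t_1<|t|<b^2,\\ (E\mathbf c_0/w,\ w\mathbf y/E)&\text{if }|t|<t_1,\end{cases}\]
and let $S=X(\infty)^{-1}X$. Then $\det S=1$, $S(\infty)=I$, and $S$ is analytic at $0$. It is bounded except for a logarithmic singularity at $a^2$.

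In the annulus, for $\pm\operatorname{Im}t>0$, the columns satisfy $X_1=E\mathbf y\mp X_2/\chi$ and $X_2=w\mathbf y/E\mp\chi X_1$. Orient the real line and the four semicircles from left to right. The relations above give $S_+=S_-J_S$, where
\[J_S=\begin{cases}
\mat1{-\chi}01&\text{on }|t|=t_1,\\[3pt]
\mat1{-2\chi}01&\text{on }(t_1,a^2),\\[3pt]
\mat01{-1}0&\text{on }(a^2,b^2),\\[3pt]
\mat10{1/\chi}1&\text{on }|t|=b^2,\\[3pt]
\mat1\chi01&\text{on }(b^2,\infty).
\end{cases}\]
There are no other jumps.

\emph{Step 2: parametrices.} With $\gamma=m^{1/2}$, the matrix
\[M=\frac12\begin{pmatrix}\gamma+\gamma^{-1}&-i(\gamma-\gamma^{-1})\\ i(\gamma-\gamma^{-1})&\gamma+\gamma^{-1}\end{pmatrix}\]
has the jump of $S$ on the band and no other. It has determinant one and is bounded outside the discs. Also $M(\infty)=I$, $M(0)=I+O(\beta)$, and $M^{-1}M'$ has zero diagonal.

In the discs put $z=Ng$. By Lemma \ref{lem:est}(2), $\zeta=(\frac32z)^{2/3}$ is a conformal coordinate in $U_b$, $z^2$ is one in $U_a$, and $|z|\asymp n$ on both boundaries. Let $\hat D=(\pm t^{-1/2}D^2)^{1/2}$, with principal branches, taking $+$ in $U_b$ and $-$ in $U_a$. For small $\varepsilon$ this function is close to $1$. It satisfies $\hat D_+\hat D_-=1$ on the band and $\chi=\pm\hat D^2e^{-2z}$.

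In $U_b$ let $\Omega$ be the standard Airy model matrix in the variable $\zeta$ \cite{DKMVZ}. Its jumps are $\mat1101$ for $\zeta>0$, $\mat01{-1}0$ for $\zeta<0$, and $\mat1011$ on two rays oriented towards the origin. We deform these rays to the images of the arcs of $|t|=b^2$, on which $\arg\zeta$ is close to $\pm\pi/2$. Uniformly as $z\to\infty$,
\begin{equation}\label{eq:model}
\Omega=\Omega_0\Big(I+\frac Lz+O(z^{-2})\Big)e^{-z\sigma_3},\qquad L=\begin{pmatrix}k_1&ik_2\\ ik_2&-k_1\end{pmatrix},
\end{equation}
with $\Omega_0=\frac1{2\sqrt\pi}\zeta^{-\sigma_3/4}\mat1i{-1}i$ and $(k_1,k_2)=(\frac1{72},\frac1{12})$.

In $U_a$ we have $\operatorname{Re}z>0$ off the band, and $\operatorname{Im}z$ has the sign opposite to $\operatorname{Im}t$. There we use the principal branch of the Bessel function $K_0$ and set
\[\Omega=\begin{pmatrix}K_0(z)&\pm K_0(-z)\\ zK_0'(z)&\mp zK_0'(-z)\end{pmatrix}\qquad\text{for }\pm\operatorname{Im}t>0.\]
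On the band $z_+=-z_-$, so the jump is $\mat01{-1}0$. To the left of $a^2$ the jump is $\mat1201$, because $K_0(ze^{i\pi})+K_0(ze^{-i\pi})=2K_0(z)$. The expansions of $K_0(z)$ and $-K_0'(z)$ are $\sqrt{\pi/2z}\,e^{-z}$ times $1-\frac1{8z}+\cdots$ and $1+\frac3{8z}+\cdots$. They give \eqref{eq:model} with $\Omega_0=\sqrt{\pi/2}\,z^{-\sigma_3/2}\mat1{-i}{-1}{-i}$ and $(k_1,k_2)=(\frac18,-\frac14)$.

In each disc, $M\hat D^{\sigma_3}\Omega_0^{-1}$ has no jump and at most a square root singularity, so it is analytic. Therefore
\[P=M\hat D^{\sigma_3}\Omega_0^{-1}\,\Omega\,e^{z\sigma_3}\hat D^{-\sigma_3}\]
has the same jumps as $S$ in the disc. On its boundary,
\begin{equation}\label{eq:match}
PM^{-1}=I+z^{-1}M\hat D^{\sigma_3}L\hat D^{-\sigma_3}M^{-1}+O(n^{-2}).
\end{equation}

\emph{Step 3: the error matrix.} Let $R=SP^{-1}$ in the discs and $R=SM^{-1}$ elsewhere. The singularities at the centres grow at most like a power of a logarithm, so they are removable. The jump contour $\Sigma$ of $R$ consists of the two boundary circles, oriented clockwise, and the contours in Lemma \ref{lem:est}(3). The jump $J_R$ is \eqref{eq:match} on the former and $I+O(e^{-cn\ell})$ on the latter. Hence
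\[\|J_R-I\|_\infty=O(n^{-1}),\qquad\int_\Sigma\ell^k|J_R-I|^k\,|dt|=O(\beta n^{-k})\quad(k=1,2).\]
Since $\Sigma$ is a union of boundedly many pieces of circles and lines, its Carleson constant is bounded. So are the $L^2(\Sigma)$ norms of its Cauchy operators \cite{Dav}. The usual Neumann series argument \cite{DKMVZ} thus applies for $n\ge n_0$. It gives $\|R_--I\|_2=O(\beta^{1/2}/n)$ and
\[R(t)=I+\frac1{2\pi i}\int_\Sigma\frac{\mu(u)}{u-t}\,du,\qquad\mu=R_-(J_R-I).\]
By Cauchy--Schwarz, $\int_\Sigma\ell|\mu|\,|du|=O(\beta/n)$, and the coefficient of $1/t$ in $R$ at infinity satisfies
\begin{equation}\label{eq:R1}
R_1=-\frac1{2\pi i}\int_\Sigma(J_R-I)\,du+O(\beta/n^2)=O(\beta/n).
\end{equation}
On $\Sigma$ we have $|u|\ge c$ and $|u^{-2}-1|\le C\beta\ell(u)$. Hence $R(0)=I+O(\beta/n)$ and $R'(0)=-R_1+O(\beta^2/n)$. Near $0$ and $\infty$ we have $S^{-1}S'=M^{-1}R^{-1}R'M+M^{-1}M'$, and so
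\[e_\infty:=\lim_{t\to\infty}t^2(S^{-1}S')_{11}=-(R_1)_{11},\qquad e_0:=(S^{-1}S')_{11}(0)=-(R_1)_{11}+O(\beta^2/n).\]

\emph{Step 4: proof of (1).} Undoing Step 1 gives $W=(S^{-1}S')_{11}-E'/E$ near infinity and $W=(S^{-1}S')_{22}+(\log(E/w))'$ near zero. The matrix $S^{-1}S'$ is traceless, so Lemma \ref{lem:alg}(2) yields
\begin{align*}
W_\infty&=-\tfrac12N\rho^2-Nh_\infty-\tfrac18(a+b)^2+e_\infty,\\
W(0)&=\tfrac12N\rho^2+Nh'(0)-\tfrac18(a+b)^2(ab)^{-2}-e_0 .
\end{align*}
Insert these in Corollary \ref{cor:diff}, and use $ab=e^y$, $(a+b)^2=4e^y\cosh^2x$ and Lemma \ref{lem:alg}(1):
\begin{align*}
\partial_{\rho^2}\log F_N&=N^2\Big(\frac{(1-\rho^2)^2}{2\rho^2}+\partial_{\rho^2}\Delta\Big)+\frac N2\cosh^2x\sinh y-\frac N2(e_0+e_\infty),\\
\partial_\alpha\log F_N&=N^2\partial_\alpha\Delta-N(1-\rho^2\cosh^2x\cosh y)+N\rho^2(e_0-e_\infty).
\end{align*}
By \eqref{eq:der} and $\omega_+=0$, the terms not involving $e_0,e_\infty$ are exactly the derivatives of $-N^2\Phi-N\Psi$. Since $N\beta^2/n=1/\beta$, we obtain
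\begin{equation}\label{eq:Zder}
\partial_{\rho^2}Z=N(R_1)_{11}+O(\beta^{-1}),\qquad\partial_\alpha Z=O(\beta^{-1}).
\end{equation}
Together with \eqref{eq:R1}, this proves (1).

\emph{Step 5: proof of (2).} Let $a=1$ and write $t=1+(b^2-1)v$, so that $m^2=(v-1)/v$. For bounded $v$, formula \eqref{eq:Q} below gives $Q=(b^2-1)^2(v^2+\frac12v-\frac14+O(\beta))$. Integrating $g'$ from the centre of each disc, we find on the boundaries
\[z^{-1}=\frac{1+O(\beta)}{\frac23n\,(v+\frac32)v^2m^3},\qquad\hat D^2=\pm\frac{1-m}{1+m}+O(\beta).\]
Matrix multiplication shows that
\begin{align*}
(M\hat D^{\sigma_3}L\hat D^{-\sigma_3}M^{-1})_{11}&=\tfrac12k_1(m+m^{-1})+\tfrac14k_2(m-m^{-1})(\hat D^2+\hat D^{-2})\\
&=\tfrac12(k_1\mp k_2)(m+m^{-1})+O(\beta).
\end{align*}
The constant $k_1\mp k_2$ equals $-\frac5{72}$ for $U_b$ and $-\frac18$ for $U_a$. By \eqref{eq:match},
\[(J_R-I)_{11}=\frac{k_1\mp k_2}n\cdot\frac{3(2v-1)}{4v(v-1)^2(v+\frac32)}+O\Big(\frac\beta n+\frac1{n^2}\Big).\]
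The rational function has residue $-\frac12$ at $v=0$ and $\frac9{50}$ at $v=1$, and $\frac18\cdot\frac12-\frac5{72}\cdot\frac9{50}=\frac1{20}$. The rest of $\Sigma$ contributes $O(\beta e^{-cn})$ to \eqref{eq:R1}. Since $dt=(b^2-1)\,dv$,
\[(R_1)_{11}=\frac\beta{10n}\big(1+O(\beta)+O(n^{-1})\big).\]
Now (2) follows from \eqref{eq:Zder}.
\end{proof}

We finish with the two lemmas.

\begin{proof}[Proof of Lemma \ref{lem:alg}]
(1) At infinity,
\[m=1-\frac{b^2-a^2}{2t}-\frac{(b^2-a^2)(b^2+3a^2)}{8t^2}+O(t^{-3}).\]
Multiply by $\rho^2Q/(4t^2)$ and use the value of $\rho^2$. The terms of order $1$ and $1/t$ in $h'$ cancel, and
\[h_\infty=\frac{\rho^2}{32}(b-a)^3\Big(\frac2{ab^2}-a-b\Big).\]
The substitution $(t,a,b)\mapsto(1/t,1/a,1/b)$ preserves $\rho$ and $Qm/t$, and hence $th'(t)$. So $h'$ is analytic at $0$, with
\[h'(0)=\frac{\rho^2}{32}(b-a)^3\Big(\frac{a+b}{a^4b^4}-\frac2{a^2b}\Big).\]
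Substituting $ab=e^y$, $b-a=2e^{y/2}\sinh x$ and $a+b=2e^{y/2}\cosh x$, we get
\begin{align*}
h'(0)+h_\infty&=-\rho^2\sinh^3x\,(\sinh x+\cosh x\sinh2y),\\
h'(0)-h_\infty&=2\rho^2\sinh^3x\cosh x\sinh^2y.
\end{align*}
By \eqref{eq:der} these are the stated identities.

Since $h'$ is analytic off the band and is $O(t^{-2})$, its primitive $h$ is single valued there. Thus $g_+=g_-$ on $(0,a^2]$. On the band $m_+=-m_-$, so $g_++g_-=0$. Together these give $g(a^2)=0$.

(2) Off the band $\operatorname{Re}m>0$. The quotient $(b-am)/(1+m)$ lies in $(-\infty,0]$ exactly when $m\ge b/a$, that is, when $t\in[0,a^2)$. Its only zero is a simple one at $t=0$. This gives the analyticity statements. On the band $m_\pm$ is imaginary, and
\[D_+D_-=|D_+|^2=\Big(\frac{b^2+a^2|m|^2}{1+|m|^2}\Big)^{1/2}=\sqrt t.\]
The limit at infinity follows from the expansion of $m$. For the derivative at zero, use
\begin{equation}\label{eq:D}
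\frac t{D^2}=\frac{(t-a^2)(1+m)(b+am)}{b^2-a^2}
\end{equation}
together with $m(0)=b/a$ and $m'(0)=(b^2-a^2)/(2a^3b)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:est}]
(1) Under \eqref{eq:domain} we have $a,b\asymp1$ and $b-a\asymp ab-1\asymp\beta$. Direct evaluation gives
\begin{equation}\label{eq:Q}
-Q(a^2)=\frac{a(b-a)(a^2b^2-1)}{2b^2},\qquad Q(b^2)=\frac{b-a}{2ab}\big((ab^3-1)(a+2b)+b-a\big).
\end{equation}
Both quantities are $\asymp\beta^2$. Since $t_1t_2=a/b$, this gives the ordering and $t_1\asymp1$. Next,
\[(a^2-t_1)+(b^2-t_2)=\frac{Q(b^2)-Q(a^2)}{b^2-a^2}\asymp\beta,\]
so the three gaps are $O(\beta)$. The products $(a^2-t_1)(t_2-a^2)$ and $(b^2-t_1)(b^2-t_2)$ are $\asymp\beta^2$, so each gap is $\asymp\beta$.

(2) Integrate $g'$ from the centre of each disc, where $g$ vanishes, and use (1). The signs come from $Q(a^2)<0<Q(b^2)$.

(3) Since $\operatorname{Re}m\ge0$, we have $|D|^2\le a+b$. By \eqref{eq:D}, $|D|^{-2}\le C\ell(t)$ on $|t|=b^2$. It is therefore enough to prove, outside the discs, that $\operatorname{Re}g\le-c\beta^3\ell$ on $|t|=b^2$ and that $\operatorname{Re}g\ge c\beta^3\ell$ on the other three contours.

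On $[t_1,a^2]$ the function $g$ decreases, and on $[b^2+\varepsilon\beta,\infty)$ we have $g'\ge c\beta^2$. Together with (2), this settles the two real intervals.

For the circles it suffices, by symmetry, to take $t=t_0e^{i\phi}$ with $t_0\in\{t_1,b^2\}$ and $0<\phi<\pi$. For $\lambda>0$ let
\[\psi(\lambda)=\arg(t-\lambda)-\frac{\pi+\phi}2=\arctan\Big(\frac{\lambda-t_0}{\lambda+t_0}\cot\frac\phi2\Big).\]
This is increasing in $\lambda$, vanishes at $t_0$, and takes values in $(-\frac\pi2,\frac\pi2)$. From $tg'=\rho^2(t-t_1)(t-t_2)m/(4t)$ we get
\[\frac d{d\phi}\operatorname{Re}g=-\operatorname{Im}(tg')=|tg'|\sin\theta,\qquad\theta=\psi(t_1)+\psi(t_2)+\tfrac12\big(\psi(b^2)-\psi(a^2)\big).\]
The ordering in (1) implies
\[0<\psi(t_2)<\theta<\tfrac{3\pi}4\ \text{ if }t_0=t_1,\qquad-\tfrac{3\pi}4<\theta<\psi(t_2)<0\ \text{ if }t_0=b^2.\]
So $\operatorname{Re}g$ increases along the inner semicircle, starting from $g(t_1)\ge c\beta^3$. It decreases along the outer one, starting from $0$.

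Choose a small $c'>0$ such that $2c'\beta\le\pi/2$, and such that $\phi\ge2c'\beta$ on the part of the outer semicircle outside $U_b$. For $c'\beta\le\phi\le\pi/2$, on either circle, $|tg'|\ge c\phi^2$ and $|\sin\theta|\ge c|\psi(t_2)|\ge c\beta/\phi$. Hence $|\frac d{d\phi}\operatorname{Re}g|\ge c\beta^2$ in this range. Integrating, and using monotonicity for the other values of $\phi$, we obtain $|\operatorname{Re}g|\ge c\beta^2(\beta+\phi)\ge c\beta^3\ell(t)$ outside $U_b$.
\end{proof}

\section{Proofs of Corollaries \ref{cor:ldp} and \ref{cor:airy}}

\begin{proof}[Proof of Corollary \ref{cor:ldp}]
In the intermediate phase the limit is given by Theorem \ref{thm:main}. Fix $\rho$. As $p\uparrow p_+$ we have $x\to0$, so $\Delta\to0$. As $p\downarrow p_-$ we have $y\to0$ and $\cosh x\to1/\rho$, and substitution gives $\Delta\to\PL(\rho)$. Now $F_N$ is nonincreasing in $p$, is at most $1$, and has rate $\PL(\rho)$ at $p=1$ by \eqref{eq:ends}. The two remaining cases follow by comparison with values of $p$ in the intermediate phase.

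(1) By \eqref{eq:der}, $\Phi$ is strictly increasing in $p$, which gives the first claim. At fixed $\rho$, \eqref{eq:beta} gives
\[\frac{d\beta}{d\alpha}=-\frac{\sinh y}{2\sinh2\beta+\sinh y}\in(-1,0).\]
Thus $x\asymp p_+-p$ near $p_+$. There $-\partial_\alpha\Delta\asymp x^3$, and integrating gives $\Delta\asymp(p_+-p)^4$.

(2) Here $\alpha\le0$ and $u=\rho\cosh\alpha$. With $k=\cosh y-1$, \eqref{eq:beta} gives
\[\frac{1-\rho^2}{\rho^2}=\sinh^2x+k\cosh^2x+\tfrac12\sinh2x\sinh y,\qquad\frac{1-u^2}{\rho^2}=\sinh2x\sinh y+\tfrac12k.\]
Square these, use $\sinh^2y=k^2+2k$, and substitute in \eqref{eq:der}. At fixed $\alpha$ the result is
\begin{equation}\label{eq:excess}
-u^2\,\partial_{u^2}\big(\Phi-\tfrac12\PL(u)\big)=\tfrac14\rho^4k\big(\sinh2x\sinh y+(2\cosh^2x-\tfrac14)k\big)>0 .
\end{equation}
Moreover
\[\cosh y\le u^{-2}=\frac{\cosh(2y-2\alpha)+\cosh y}{\cosh2\alpha+1}\le e^{2y}.\]
So, uniformly in $p\le\frac12$, $y$ is bounded when $u$ stays away from $0$, and is bounded away from $0$ when $u$ stays away from $1$. For $u$ away from $0$ we also have $\rho^2\asymp p$ and $e^{2x}=e^{y-2\alpha}\asymp1/p$. Hence \eqref{eq:excess} is $O(p)$ for such $u$, and is $\asymp p$ for $u$ in compact subsets of $(0,1)$. Both $\Phi$ and $\PL(u)$ tend to $0$ as $u\uparrow1$, so integration gives the claim.
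\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:airy}]
Take $\alpha=\tau N^{-1/3}$. We first check that
\begin{equation}\label{eq:conv}
2N^{1/6}(\cM_N(p)-\sqrt N)\longrightarrow\sup_{v\le\tau}(\mathcal A_2(v)-v^2)
\end{equation}
in law, a fact stated in equivalent form in \cite{YZ}. By \eqref{eq:airy}, it is enough to show that the times in $[0,p']$ are negligible, where $p'$ corresponds to $\alpha'=-TN^{-1/3}$ and $T$ is large.

The process $B_N\big(e^{2\theta}/(1+e^{2\theta})\big)\cosh\theta$ is stationary in $\theta$, being a multiple of the top path of stationary Dyson Brownian motion (see \cite{NR}). For $\theta\le\alpha'\le0$ we have $\cosh\theta\ge\cosh\alpha'\cosh(\theta-\alpha')$. Hence, for $r>0$,
\[\PP(\cM_N(p')>r)\le\PP(\cM_N(1)>r\cosh\alpha').\]
For $r=\sqrt N-\frac12sN^{-1/6}$ the right hand side tends to $1-F_{\rm GOE}(4^{1/3}(T^2-s))$ by \eqref{eq:goe}. This vanishes as $T\to\infty$, which proves \eqref{eq:conv}.

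Now take $\beta=(\tau+2\kappa)N^{-1/3}$, so that $x=\kappa N^{-1/3}$ and $y=2(x+\alpha)$. The condition $-1<\tau/\sqrt s<1/\sqrt2$ gives $\kappa>0$ and $\kappa+\tau>0$. By homogeneity and compactness, \eqref{eq:domain} holds for large $N$ with $\delta$ depending only on the given compact set, and $N\beta^3\asymp s^{3/2}$.

To leading order as $\beta\to0$,
\[1-\rho^2\sim5x^2+6\alpha x+2\alpha^2=sN^{-2/3},\qquad\PL(\rho)\sim\tfrac16(1-\rho^2)^3,\]
\[\Psi\sim\tfrac12xy^2+\tfrac16y^3=\tfrac23(x+\alpha)^2(5x+2\alpha).\]
By \eqref{eq:der}, the leading part of $d\Delta$ is $\frac12(x^4+2x^3y)\,d(5x^2+6\alpha x+2\alpha^2)-2x^3y^2\,d\alpha$. This integrates to
\[\Delta=x^4\big(\tfrac{25}6x^2+7\alpha x+3\alpha^2\big)+O(\beta^7).\]
Finally, $\rho\sqrt N=\sqrt N-\frac12(s+o(1))N^{-1/6}$, and $G_\tau$ is continuous by the Fredholm determinant formula of \cite{QR}. So \eqref{eq:conv} gives $F_N\to G_\tau(-s)$. Letting $N\to\infty$ in Theorem \ref{thm:main} proves the first estimate.

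For fixed $\tau$ we have $\kappa\sim\sqrt{s/5}$, with equality when $\tau=0$. The remaining statements follow from $\frac16-\frac{25}6\cdot\frac1{125}=\frac2{15}$ and $\frac{10}3\cdot5^{-3/2}=\frac2{3\sqrt5}$.
\end{proof}

\end{document}
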